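# The oracle cost of a strong minimizer in convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimizer of a convex function is strong if zero lies in the relative interior of the subdifferential and the $\mathcal U$-Lagrangian has a positive definite Hessian. This suffices for the conceptual $\mathcal{VU}$-algorithm to converge superlinearly. We determine what it is worth when every call to a value-and-subgradient oracle is counted. Suppose the minimizer lies in a known ball and both $\mathcal U$ and $\mathcal V$ are nonzero. Then the optimal worst-case number of calls per digit of accuracy for deterministic methods is, asymptotically and up to absolute constants, $\dim\mathcal V$. It does not depend on $\dim\mathcal U$. For randomized methods the same holds up to a factor logarithmic in $\dim\mathcal V$. No method converges superlinearly on this whole class, even if each call reveals the germ of the function. If either subspace is zero, superlinear convergence is possible.

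**Keywords** Convex minimization, $\mathcal{VU}$-decomposition, strong minimizers, oracle complexity, superlinear convergence.

## 1 Introduction and motivation

Our subject is the cost of solving

$$\min_{x\in\mathbb R^n}f(x)$$

when the finite convex function $f$ is known only through an oracle that returns a value and one subgradient. For fixed $n$ and without further assumptions, accuracy $\delta$ costs on the order of $n\ln(1/\delta)$ calls. The center of gravity method attains this bound [Lev65], [New65], and no method does better [NY83], [BGP17].

Faster convergence needs second-order structure. The theory of [LOS00] splits $\mathbb R^n$, at a minimizer, into a subspace $\mathcal V$ along which $f$ has a kink and a complement $\mathcal U$ along which it does not. Minimizing out the $\mathcal V$-variables gives the $\mathcal U$-Lagrangian. The conceptual algorithm of [LOS00] alternates this minimization with a Newton step in $\mathcal U$, and converges superlinearly to every strong minimizer.

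Mifflin and Sagastizábal [MS05] made this scheme implementable. Their rate theorem puts two assumptions on $f$: the minimizer is strong, and a smooth *primal-dual track* leads to it. The first does not imply the second. For instance, $\sqrt{u^4+v^2}$, discussed in [LT22], has a strong minimizer at the origin and is smooth everywhere else, so it has no track. Moreover, the rate in [MS05] counts outer iterations, as do those of the Moreau-Yosida methods in [MSQ98] and [CF99].

Results that count all oracle calls use other structure. They concern univariate functions [LM82], sharp minimizers with known optimal value [CD24], active manifolds [DJ22], or finitely many smooth pieces [LW19], [GU26], [LZ26]. This leaves a question that does not seem to have been asked: *how much does a strong minimizer, by itself, reduce the number of oracle calls?*

We show that it removes $\dim\mathcal U$ from the general bound, and nothing more. Let $N(\delta)$ be the number of calls needed to come within $\delta$ of the optimal value. Take the best deterministic method and the worst function having a strong minimizer in the unit ball with given subspace dimensions. Then

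$$\limsup_{\delta\to0}\frac{N(\delta)}{\ln(1/\delta)}\quad\text{lies between}\quad c\,\dim\mathcal V\quad\text{and}\quad19\,\dim\mathcal V,$$

provided both subspaces are nonzero. Here $c>0$ is an absolute constant. If either subspace is zero, the limit is $0$.

Thus each half of the decomposition can be handled superlinearly when it stands alone, but their combination cannot. A single $\mathcal U$-direction makes every $\mathcal V$-direction as expensive as in general convex minimization, while further $\mathcal U$-directions are asymptotically free. In particular, no implementation of the conceptual algorithm can be superlinear in oracle calls under the hypotheses of [LOS00] alone.

The upper bound comes from a $\mathcal{VU}$-algorithm whose $\mathcal V$-steps use the center of gravity method. It is given neither the subspaces nor any constant of $f$. The lower bound uses a resisting oracle with nested modifications, as in [NY83], and hides information in components that have not been queried, as is done for finite sums in [AB15]. The new difficulty is that the $\mathcal U$-Lagrangian must be asymptotically quadratic, so that a few of its gradients would reveal many digits of the solution. We place this quadratic at the bottom of a curved valley whose floor is as hard to locate as the minimizer.

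Section 2 contains the definitions and the growth estimates. Section 3 analyzes two subroutines, which Section 4 assembles into an algorithm. Upper bounds are proved in Section 5 and lower bounds in Section 6. The hard functions are constructed in Appendix A.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $A^+$ for the Moore-Penrose inverse. The orthogonal projector onto a subspace $\mathcal W$ is $P_{\mathcal W}$, and $x_{\mathcal W}:=P_{\mathcal W}x$.

## 2 Strong minimizers and oracles

### 2.1 $\mathcal{VU}$-decomposition and growth

Let $\bar x$ minimize the convex function $f:\mathbb R^n\to\mathbb R$, and put $\bar f:=f(\bar x)$. Let $\mathcal V$ be the linear hull of $\partial f(\bar x)$ and let $\mathcal U:=\mathcal V^\perp$. The $\mathcal U$-Lagrangian for the zero subgradient is the convex function

$$L(u):=\inf_{v\in\mathcal V}f(\bar x+u+v),\qquad u\in\mathcal U.$$

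**Definition 1** The minimizer $\bar x$ is *strong* if $0\in\operatorname{ri}\partial f(\bar x)$ and

$$L(u)=\bar f+\tfrac12u^\top Hu+o(|u|^2)\tag{1}$$

for a symmetric operator $H$ that is positive definite on $\mathcal U$. We extend $H$ by zero on $\mathcal V$. □

This is [MS05, Definition 10], with the Hessian understood in the sense of [LOS00]. For a convex function, having such a Hessian is equivalent to having the expansion (1).

From here through Section 5, $\bar x$ is a strong minimizer and $m:=\dim\mathcal V$. In the analysis we translate so that $\bar x=0$ and $\bar f=0$. The letter $C$ denotes positive constants depending only on $f$.

**Lemma 2** *There is $\kappa>0$ such that $f(x)\ge\kappa|x_{\mathcal V}|$ for all $x$. Moreover, for all small $u\in\mathcal U$ and $x\in\mathbb R^n$:*

*(i) the infimum defining $L(u)$ is attained at some $v(u)$, and $|v(u)|\le C|u|^2$;*

*(ii) $C^{-1}(|x_{\mathcal U}|^2+|x_{\mathcal V}|)\le f(x)\le C(|x_{\mathcal U}|^2+|x_{\mathcal V}|)$;*

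*(iii) every $g\in\partial f(x)$ satisfies $|g_{\mathcal U}|\le C\sqrt{f(x)}$.*

*Proof.* The set $\partial f(0)$ contains a ball of $\mathcal V$ about zero, of some radius $\kappa$. This gives the first claim. It follows that the infimum is attained and that $\kappa|v(u)|\le L(u)\le C|u|^2$.

The lower bound in (ii) combines the first claim with $f(x)\ge L(x_{\mathcal U})$. The upper bound follows from $f(x)\le L(x_{\mathcal U})+C|x_{\mathcal V}-v(x_{\mathcal U})|$.

For (iii), suppose $g_{\mathcal U}\ne0$, so that $x\neq0$. By (ii), for small $t>0$,

$$t|g_{\mathcal U}|\le f\big(x+tg_{\mathcal U}/|g_{\mathcal U}|\big)\le C\big(f(x)+t^2\big).$$

Now take $t=\sqrt{f(x)}$. □

In particular, the minimizer is unique and the level sets of $f$ are compact.

### 2.2 Counting oracle calls

For $0\le m\le n$, let $\mathcal S(n,m)$ be the class of convex functions on $\mathbb R^n$ that have a strong minimizer in the closed unit ball, with $\dim\mathcal V=m$.

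An *oracle* for $f$ is a map $x\mapsto(f(x),g(x))$ with $g(x)\in\partial f(x)$. A *deterministic method* chooses each query point $x_k\in\mathbb R^n$ as a function of the previous answers. A *randomized method* also depends, measurably, on a random seed. For a given method and oracle we put

$$N(\delta):=\inf\{k:\ f(x_k)-\bar f\le\delta\}.$$

The best value found converges R-superlinearly in the number of calls exactly when $N(\delta)=o(\ln(1/\delta))$. Arithmetic operations are not counted.

## 3 Approximating the subspaces and the $\mathcal U$-gradient

Both subroutines depend on a positive integer $j$ and on a number $\varepsilon>0$, which is a guess for the current optimality gap. We set

$$\tau:=e^{-2j},\qquad R:=\varepsilon/\tau .$$

The phrase *for $j$ large and $\varepsilon$ small* means for all $j\ge j_0(f)$ and $\varepsilon\le\varepsilon_0(f,j)$. The constants $C$ do not depend on $j$ or $\varepsilon$.

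### 3.1 The probe

Fix a dense sequence $e_1,e_2,\dots$ in the unit sphere of $\mathbb R^n$. A *probe at $x$* calls the oracle at $x+Re_1,\dots,x+Re_j$. Let $G$ be the matrix whose columns are the subgradients $g_1,\dots,g_j$ obtained. The probe returns:

- the span $\hat{\mathcal V}$ of the left singular vectors of $G$ with singular value at least $\varepsilon^{1/4}$;
- the subspace $\hat{\mathcal U}:=\hat{\mathcal V}^\perp$;
- the shortest vector $\hat\gamma$ in the convex hull of $g_1,\dots,g_j$.

The vector $\hat\gamma$ solves a quadratic program of the kind called $\gamma$-QP in [MS05]. Estimating $\mathcal V$ from nearby subgradients is also the approach of [MS05] and [DSS09].

**Lemma 3** *(i) Fix $j$ and $K'>0$. If $\varepsilon$ is small enough and $f(x)\le K'\varepsilon$, then $\dim\hat{\mathcal V}\le m$.*

*(ii) Let $m\geq1$. For $j$ large and $\varepsilon$ small, $f(x)\le\varepsilon$ implies*

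$$\dim\hat{\mathcal V}=m,\qquad\theta:=\|P_{\hat{\mathcal V}}-P_{\mathcal V}\|\le C\sqrt{j\varepsilon/\tau},\qquad|\hat\gamma|\le\sqrt\varepsilon/\tau .\tag{2}$$

*Proof.* By Lemma 2(iii), each column of $P_{\mathcal U}G$ has norm at most $C\sqrt{f(x)+R}$. Since $P_{\mathcal V}G$ has rank at most $m$, all singular values of $G$ after the first $m$ are at most $C\sqrt{j(f(x)+R)}$. This is less than $\varepsilon^{1/4}$ for small $\varepsilon$, which proves (i).

Under the hypothesis of (ii), convexity and Lemma 2 give

$$R\,g_i^\top e_i\ge f(x+Re_i)-f(x)\ge\kappa R\,|(e_i)_{\mathcal V}|-2\varepsilon .$$

So $g_i^\top e_i\ge\kappa|(e_i)_{\mathcal V}|-2\tau$. For $j$ large, every unit vector $v\in\mathcal V$ is close enough to some $e_i$, $i\le j$, that $g_i^\top v\ge\kappa/2$.

Hence the $m$th singular value of $G$ is at least $\kappa/2$, and $\dim\hat{\mathcal V}=m$. Every unit vector of $\hat{\mathcal V}$ has the form $Gb$ with $|b|\le2/\kappa$, so its $\mathcal U$-component has norm at most $C\sqrt{jR}$. Since the two subspaces have the same dimension, this bounds $\theta$.

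Finally, by separation, zero is in the convex hull of the vectors $(g_i)_{\mathcal V}$. Therefore $|\hat\gamma|\le C\sqrt R$, which is at most $\sqrt\varepsilon/\tau$ for $j$ large. □

### 3.2 The $\mathcal V$-step

Let $D$ be a closed ball of radius $R$ in an affine subspace of dimension $d\ge1$. The center of gravity method starts with the set $D$. It calls the oracle at the centroid $y_i$ of the current set, and keeps the points $y$ with $g(y_i)^\top(y-y_i)\le0$. It stops early if $g(y_i)$ is orthogonal to the affine subspace.

We need the classical error bound together with a certificate; see [NOR10] for the general theory of such certificates.

**Lemma 4** *Let $\Gamma$ bound the subgradients of $f$ on $D$, and let $\hat p$ be the best point after $k$ steps. Some convex combination $\ell$ of the linearizations of $f$ at the points $y_i$ satisfies*

$$f(\hat p)-\min_D\ell\le2\Gamma R\,(1-1/e)^{k/d}.$$

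*Proof.* After an early stop, take the last linearization. Otherwise let $\check f$ be the maximum of the linearizations, and let $y$ minimize $\check f$ on $D$.

A half-space bounded by a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume [Grü60]. So, for $(1-1/e)^{k/d}<t\le1$, the set $y+t(D-y)$ contains a discarded point $y'$. For some $i$ we then have $\check f(y')\ge f(y_i)\ge f(\hat p)$. Thus $\check f(y)\ge f(\hat p)-2\Gamma Rt$. The minimax theorem provides a combination $\ell$ with $\min_D\ell=\check f(y)$. □

A *$\mathcal V$-step at $z$* makes $9j\dim\hat{\mathcal V}$ steps of this method on the ball $D$ of radius $R$ about $z$ in $z+\hat{\mathcal V}$. If $\hat{\mathcal V}=\{0\}$, it makes one call at $z$. It then chooses a combination $\ell$ maximizing $\min_D\ell$, with gradient $s\in\mathbb R^n$. Its output is the best point $\hat p(z)$ and the vector $\hat s(z):=P_{\hat{\mathcal U}}s$.

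By Lemma 2(ii) we can fix $K\ge1$ such that, for small $\varepsilon$, $f(x)\le\varepsilon$ implies $|x_{\mathcal U}|\le(K-1)\sqrt\varepsilon$.

**Lemma 5** *For $j$ large and $\varepsilon$ small, suppose that $\hat{\mathcal V}$ satisfies (2) and that*

$$|z_{\mathcal U}|\le K\sqrt\varepsilon,\qquad|z_{\mathcal V}|\le R/8.\tag{3}$$

*Then*

$$f(\hat p(z))\le L(z_{\mathcal U})+C\tau\varepsilon\qquad\text{and}\qquad|\hat s(z)-Hz_{\mathcal U}|\le C\sqrt{\tau\varepsilon}.$$

*Proof.* Write $\hat p=\hat p(z)$. For $\varepsilon$ small we have $\theta\le\tau^2$, and hence $\theta R\le\tau\varepsilon$. Since $(1-1/e)^9<e^{-4}$, Lemma 4 gives

$$f(\hat p)-\min_D\ell\le CR\tau^2=C\tau\varepsilon.\tag{4}$$

Let $z^*:=z_{\mathcal U}+v(z_{\mathcal U})$. The vector $z^*-z$ lies in $\mathcal V$ and has norm at most $R/8+C\varepsilon\le R/4$. So $z+P_{\hat{\mathcal V}}(z^*-z)$ belongs to $D$ and is within $\theta R$ of $z^*$. Since $\ell\le f$, we get $\min_D\ell\le L(z_{\mathcal U})+C\tau\varepsilon$. With (4), this proves the first estimate.

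Next, $|\hat p_{\mathcal V}|\le f(\hat p)/\kappa\le R/8$ and $|\hat p_{\mathcal U}-z_{\mathcal U}|\le\theta R$. Therefore $|\hat p-z|\le R/2$. We may move from $\hat p$ by $R/2$ in any direction of $\hat{\mathcal V}$ without leaving $D$, so

$$\tfrac R2\,|P_{\hat{\mathcal V}}s|\le\ell(\hat p)-\min_D\ell\le C\tau\varepsilon .$$

As $|s|\le C$ and $\theta\le\tau^2$, it follows that $|s_{\mathcal V}|\le C\tau^2$. Also, by (4),

$$\ell(z)\ge f(\hat p)-C\tau\varepsilon\ge L(\hat p_{\mathcal U})-C\tau\varepsilon\ge L(z_{\mathcal U})-C\tau\varepsilon .$$

Let $\Delta\in\mathcal U$ have norm $\sqrt{\tau\varepsilon}$, and put $u:=z_{\mathcal U}+\Delta$. Since $|v(u)-z_{\mathcal V}|\le R$,

$$L(u)\ge\ell(u+v(u))\ge L(z_{\mathcal U})+s_{\mathcal U}^\top\Delta-C\tau\varepsilon .$$

For $\varepsilon$ small, the remainders in (1) at $u$ and $z_{\mathcal U}$ are at most $\tau\varepsilon$. Hence $(s_{\mathcal U}-Hz_{\mathcal U})^\top\Delta\le C\tau\varepsilon$ for every such $\Delta$. This means that $|s_{\mathcal U}-Hz_{\mathcal U}|\le C\sqrt{\tau\varepsilon}$.

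In particular $|s|\le C\tau^2$ for $\varepsilon$ small. By (2), $|\hat s(z)-s_{\mathcal U}|\le\theta|s|\le C\sqrt{j\tau^3\varepsilon}\le C\sqrt{\tau\varepsilon}$, and the second estimate follows. □

## 4 The algorithm

A suitable value of $j$ depends on $f$, so the algorithm tries different values in successive runs. Fix a sequence $j_1,j_2,\dots$ in which every positive integer occurs infinitely often.

**Algorithm 6** Begin with $\nu:=1$.

**Start of run $\nu$.** Make $3n\nu$ center of gravity steps on the unit ball of $\mathbb R^n$, and let $x$ be the best point. Set $j:=j_\nu$ and $\varepsilon:=e^{-\nu}$.

**Probe and test.** Probe at $x$. If $|\hat\gamma|>\sqrt\varepsilon/\tau$, abandon the run and start run $\nu+1$.

**$\mathcal U$-gradient.** Make a $\mathcal V$-step at $x$ to obtain $\hat s(x)$.

**$\mathcal U$-Hessian (first cycle of a run only).** For each vector $b$ of an orthonormal basis of $\hat{\mathcal U}$, make a $\mathcal V$-step at $x+\sqrt\varepsilon\,b$. Let $\hat H$ be the matrix that vanishes on $\hat{\mathcal V}$ and satisfies

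$$\hat Hb=\big(\hat s(x+\sqrt\varepsilon\,b)-\hat s(x)\big)/\sqrt\varepsilon .$$

**Predictor.** Set $z:=x-P_{\hat{\mathcal U}}\hat H^+\hat s(x)$.

**Corrector.** Make a $\mathcal V$-step at $z$. Replace $x$ by $\hat p(z)$ if this lowers $f$.

**Next cycle.** Replace $\varepsilon$ by $e^{-j}\varepsilon$ and return to *Probe and test*. □

**Remark 7** The Hessian is estimated only once per run, which is why $\dim\mathcal U$ does not enter the rate. The subspaces are estimated in every cycle. The predictor has length of order $\sqrt\varepsilon$ and must keep the $\mathcal V$-component of order $\varepsilon$, so the angle $\theta$ has to decrease like $\sqrt\varepsilon$. □

## 5 Upper bounds

### 5.1 The rate of Algorithm 6

**Theorem 8** *Let $1\le m\le n$ and $f\in\mathcal S(n,m)$. With any oracle for $f$, Algorithm 6 satisfies*

$$N(\delta)\le19\,m\ln(1/\delta)+O(1)\qquad\text{as }\delta\to0,$$

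*where the additive constant may depend on $f$ and on the oracle.*

*Proof.* We show that some run is never abandoned, and then that any such run has the stated rate.

Take $j$ large and $\varepsilon$ small, and suppose that a run starts with $f(x)\le\varepsilon$. By Lemma 3(ii), the test is passed. Any point $y\in x+\hat{\mathcal U}$ with $|y-x|\le C\sqrt\varepsilon$ satisfies

$$|y_{\mathcal V}|\le C\varepsilon+C\theta\sqrt\varepsilon\le CR\sqrt{j\tau}\le R/8.\tag{5}$$

So (3) holds at $x$ and at each $x+\sqrt\varepsilon\,b$, and Lemma 5 gives $\|\hat H-H\|\le C\sqrt\tau$. The rank of $\hat H$ is at most $n-m$, which is the rank of $H$. For $j$ large the two ranks are therefore equal. The pseudoinverse is smooth on matrices of fixed rank, so $\|\hat H^+-H^+\|\le C\sqrt\tau$.

Consider any cycle of this run that begins with $f(x)\le\varepsilon$. The test is passed, and Lemma 5 gives

$$|\hat H^+\hat s(x)-x_{\mathcal U}|\le C\sqrt{\tau\varepsilon}.$$

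Hence $|z_{\mathcal U}|\le C\sqrt{\tau\varepsilon}$, and by (5) the point $z$ satisfies (3). Applying Lemma 5 again,

$$f(\hat p(z))\le C\tau\varepsilon\le e^{-j}\varepsilon .$$

Thus the next cycle also begins with $f(x)\le\varepsilon$. By induction, the run is never abandoned.

By Lemma 4, run $\nu$ starts with $f(x)\le C(1-1/e)^{3\nu}$, which is at most $e^{-\nu}$ for large $\nu$. A fixed large $j$ occurs as $j_\nu$ for arbitrarily large $\nu$. So the algorithm reaches, after finitely many calls, a run that it never abandons.

This last run need not have a large $j$, so we analyze it using only the test. Its points $x$ stay in a compact level set, where $|x|^2\le C'f(x)$. Here $C'$ denotes constants that may depend on the run. Each linearization collected by a probe has value at least $f(x)-C'R$ at $x$. Evaluating their convex combination with gradient $\hat\gamma$ at the minimizer gives

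$$f(x)\le|\hat\gamma|\,|x|+C'R\le C'\sqrt{\varepsilon f(x)}+C'\varepsilon .$$

Therefore $f(x)\le C'\varepsilon$ in every cycle. By Lemma 3(i), eventually $\dim\hat{\mathcal V}\le m$. From then on, each cycle uses at most $j+18mj\le19mj$ calls and divides $\varepsilon$ by $e^j$. □

### 5.2 When one subspace is zero

For completeness we treat the two extreme cases, in which classical methods suffice. The argument for $m=n$ rests on the semismoothness of convex functions, which is also the mechanism in [CD24].

**Proposition 9** *If $m=0$ or $m=n$, there is a deterministic method with $N(\delta)=o(\ln(1/\delta))$ for every $f\in\mathcal S(n,m)$ and every oracle.*

*Proof.* Let $m=0$. Then (1) and convexity give $g(x)=Hx+o(|x|)$. In each round, make one more center of gravity step on the unit ball. Then, at the best point $x$ found so far, form a matrix $\hat H$ from coordinate differences of $g$ with increment $|g(x)|$, and query $x-\hat H^+g(x)$. We may assume that the minimizer is never hit. Since $x\to0$, we have $\hat H\to H$, so the new point has value $o(f(x))$. Each round takes $n+2$ calls.

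Let $m=n$. We use Kelley's method [Kel60], which queries a minimizer of the cutting-plane model over the unit ball. Its iterates converge to the unique minimizer, and again we may assume that they never hit it. The model is nonpositive at $x_k$, so for $i<k$

$$g(x_i)^\top x_k\le g(x_i)^\top x_i-f(x_i)\le f(2x_i)-2f(x_i)=o(|x_i|).$$

On the other hand, $g(x_i)^\top x_i\ge\kappa|x_i|$. Partition the sphere of directions into $J$ pieces, so small that $g(x_i)^\top x_k\ge\frac\kappa2|x_k|$ whenever $x_i$ and $x_k$ have directions in the same piece. Within each piece the iterates are finite in number or converge Q-superlinearly. Some piece contains at least $k/J$ of the first $k$ iterates, and the result follows. □

## 6 Lower bounds

### 6.1 A family of hard functions

Fix $m\ge1$, and let

$$Y:=\Big\{y\in\mathbb R^{m+1}:\ \sum_iy_i=0\Big\}.$$

The hard functions are defined on $\mathbb R\times Y$, whose points we write as $x=(u,y)$. From now on $u$ is this scalar coordinate.

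Given $\Lambda\ge2$, put

$$\eta:=\eta_0/\Lambda,\qquad\alpha:=\eta^2,\qquad\rho:=\eta^4,\qquad r_t:=\rho^t,$$

where $\eta_0>0$ is a sufficiently small absolute constant.

A *code* is a sequence $\omega=(\lambda_t,\xi_t)_{t\ge0}$ in which $\xi_t\in[-1,1]$ and $\lambda_t\in[0,\Lambda]^{m+1}$ has coordinates of mean $1$. We write $\omega_{<t}$ for its entries of index less than $t$. A code defines centers and intervals by

$$a_0:=0,\qquad a_{t+1}:=a_t+\alpha r_t\xi_t,\qquad I_t:=[a_t-r_t,\,a_t+r_t].$$

The intervals are nested, with $I_{t+1}\subset[a_t-r_t/4,\,a_t+r_t/4]$.

**Proposition 10** *To each code $\omega$ one can associate a finite convex function $f_\omega$ with the following properties.*

*(i) It has a strong minimizer of norm at most $\sqrt{m+2}$, with optimal value $0$, $\dim\mathcal V=m$ and $\dim\mathcal U=1$. No primal-dual track leads to this minimizer.*

*(ii) For each $x=(u,y)$ and $t\geq0$ there are an index $i=i_t(x)$ and a pair $A_t(x)$, both determined by $x$ and $\omega_{<t}$, such that the following holds. If*

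$$\lambda_{t,i}=0,\qquad\text{and}\qquad\lambda_{k,i}=0\ \text{ for every }k>t\text{ with }u\in I_k,\tag{6}$$

*then $A_t(x)$ consists of $f_\omega(x)$ and a subgradient of $f_\omega$ at $x$, and $f_\omega(x)\ge\eta\rho^{2t}/20$.*

*(iii) If $\lambda_{t,i_t(x)}=0$ and $u\notin I_{t+1}$, then the germ of $f_\omega$ at $x$ is determined by $\omega_{<t+1}$.*

*Proof.* See Lemmas 15 and 17 in Appendix A. □

### 6.2 The cost of the $\mathcal V$-directions

**Theorem 11** *There is an absolute constant $c>0$ such that the following hold whenever $1\le m<n$.*

*(i) For every deterministic method there are $f\in\mathcal S(n,m)$ and an oracle for $f$ such that*

$$N(\delta)\ge c\,m\ln(c/\delta)\qquad\text{for all }\delta>0.$$

*(ii) For every randomized method there are $f\in\mathcal S(n,m)$ and an oracle for $f$ such that, with probability one,*

$$\liminf_{\delta\to0}\frac{N(\delta)}{\ln(1/\delta)}\ge\frac{c\,m}{\ln(m+1)}.$$

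*(iii) Suppose that each call returns the germ of $f$ at the query point. For every randomized method there is still an $f\in\mathcal S(n,m)$ for which this lower limit is positive with probability one.*

*Proof.* It suffices to consider the functions $f_\omega$. A fixed dilation puts all their minimizers in the unit ball. Adding the squared norm of $n-m-1$ new variables gives members of $\mathcal S(n,m)$. This addition does not decrease values, and the answers for the new function can be computed from those for $f_\omega$.

*(i)* Let $\Lambda=2$ and $q:=\lfloor(m+3)/4\rfloor$. Then $q\ge m/4$ and $1\le 2q-1\le(m+1)/2$. Divide the calls into stages $t=0,1,\dots$ of $q$ calls each. We construct the code as the method runs.

At the start of stage $t$, the entries $\omega_{<t}$ have been fixed. A new point $x$ queried in this stage receives the answer $A_t(x)$ and the permanent label $i_t(x)$. A repeated point receives its earlier answer.

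Call a point *pending* if it was first queried in stage $t$, or if it was queried earlier and its $u$-coordinate lies in $I_t$. Suppose there are at most $2q-1$ pending points, as is true for $t=0$. At least half of the indices are then not the label of any pending point. Let $\lambda_t$ be constant on those indices and zero on the others, with mean $1$. Its entries are at most $2$.

Since $\rho<\alpha$, the choices $\xi_t=\pm1$ give disjoint intervals $I_{t+1}$. Choose one that contains the $u$-coordinates of at most $q-1$ pending points. Then stage $t+1$ also has at most $2q-1$ pending points.

For the resulting code, every point satisfies (6) for the stage in which it was first queried. So all answers are correct for $f_\omega$, and they extend to an oracle. Call number $k$ belongs to a stage $t\le4k/m$, and hence

$$f_\omega(x_k)\ge\frac\eta{20}\,\rho^{8k/m}.$$

Here $\eta$ and $\rho$ are absolute constants, which proves (i).

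*(ii)* Let $\Lambda=m+1$. Let each $\lambda_t$ be $m+1$ times a uniformly random coordinate vector, and let each $\xi_t$ be uniform on $[-1,1]$, all independently.

Say that $x=(u,y)$ is *stopped at $t$* if $\lambda_{t,i_t(x)}=0$ and $u\notin I_{t+1}$. This event is determined by $\omega_{<t+1}$ and implies (6). Given $\omega_{<t}$, a fixed point fails to be stopped at $t$ with probability at most

$$\frac1{m+1}+\frac\rho\alpha\le\frac3{2(m+1)}.\tag{7}$$

The oracle answers $A_t(x)$ for the first $t$ at which $x$ is stopped. If there is no such $t$, it returns the value and the shortest subgradient.

Fix the seed. Let $K_t$ be the number of the first call whose point is not stopped at any index less than $t$, with $K_t=\infty$ if there is none. It is determined by $\omega_{<t}$ and is nondecreasing in $t$.

Suppose $K_t$ is finite. Simulate the method with a substitute oracle, which answers $A_t(x)$ at every point not stopped before $t$ and is otherwise unchanged. The simulation depends only on $\omega_{<t}$. Put $q:=\lfloor(m+1)/2\rfloor$. By (7), with conditional probability at least $1/4$, the simulated points numbered $K_t,\dots,K_t+q-1$ are all stopped at $t$. In that event the true run agrees with the simulation through these calls, so $K_{t+1}\ge K_t+q$.

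The strong law for bounded martingale differences now gives $\liminf K_t/t\ge q/4$ almost surely. All calls before $K_t$ have value at least $\eta\rho^{2t}/20$. Therefore, almost surely,

$$\liminf_{\delta\to0}\frac{N(\delta)}{\ln(1/\delta)}\ge\frac q{8\ln(1/\rho)}=\frac q{32\ln((m+1)/\eta_0)}.$$

By Fubini's theorem, there is a fixed code for which this holds for almost every seed.

*(iii)* Use the same random code, and fix the seed. Put $t_0:=0$, and let $t_k-1$ be the first index $t\ge t_{k-1}$ at which $x_k$ is stopped. By Proposition 10(iii) and induction, $x_k$ is determined by $\omega_{<t_{k-1}}$.

The right side of (7) is at most $3/4$. So $t_k-t_{k-1}$ is conditionally dominated by a geometric variable of mean $4$, and $\limsup t_k/k\le4$ almost surely. Since $f_\omega(x_k)\ge\eta\rho^{2t_k}/20$, Fubini's theorem again completes the proof. □

Combining Theorem 8, Proposition 9 and Theorem 11(i) answers the question of Section 1.

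**Corollary 12** *Define*

$$\mathcal C(n,m):=\inf\ \sup\ \limsup_{\delta\to0}\frac{N(\delta)}{\ln(1/\delta)},$$

*where the infimum is over deterministic methods and the supremum is over $f\in\mathcal S(n,m)$ and its oracles. Then $\mathcal C(n,0)=\mathcal C(n,n)=0$, and*

$$c\,m\le\mathcal C(n,m)\le19\,m\qquad\text{for }0<m<n.\qquad\square$$

## Concluding remarks

At a strong minimizer, the asymptotic cost of a $\mathcal{VU}$-method lies in its corrector steps. In the worst case this cost is, up to a constant, that of general convex minimization in dimension $\dim\mathcal V$, and no other deterministic method avoids it. A theorem giving superlinear convergence in oracle calls therefore needs some further hypothesis on $f$, such as the track assumed in [MS05].

The upper bound is asymptotic, and we have not estimated its additive constant. Algorithm 6 computes exact centroids and is not proposed as a practical code. For randomized methods a factor $\ln(m+1)$ remains between our bounds, and we do not know whether randomization can gain it.

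## Appendix A: Construction of the hard functions

We keep the notation of Section 6.1. Here $C$ denotes absolute constants, and all inequalities hold once $\eta_0$ is small enough. Recall that $\Lambda\eta=\eta_0$. We write $\mathbf 1$ for the vector of ones and $\sigma(y):=\max_iy_i$. The function $\sigma$ is positive on $Y\setminus\{0\}$ and is $1$-Lipschitz for the maximum norm.

The function $f_\omega$ has two parts. The first, $h$, is a maximum of $m+1$ functions and supplies the kink at the minimizer. The second is a sequence of ever flatter functions $F_t$, which raise the bottom of the valley to an exact parabola.

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. With $\varsigma:=(u-a_t)/r_t$, define

$$\beta_t(u):=r_t^2\,\zeta(\varsigma)\big(\eta+2\alpha\xi_t\varsigma-\alpha^2\xi_t^2\big),\qquad W_t(u):=\eta r_t^2\big(1-\zeta(2\varsigma)\big)|\varsigma|^{3/2}.$$

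Both functions are smooth and nonnegative. The first vanishes outside $I_t$, and the second vanishes on $I_{t+1}$. Put $b_t:=\beta_t+W_t$, and let $b_t^0$ be the same function with $\xi_t$ replaced by $0$. Define

$$w_t:=\sum_{k<t}(\lambda_k-\mathbf 1)\,b_k,\qquad w:=\lim_{t\to\infty}w_t .$$

These maps take values in $Y$. The graph of $w$ will be the floor of the valley. Next let

$$\psi_i(u):=u^2+\frac\eta{1-\rho^2}-\sum_{t\ge0}\lambda_{t,i}\,\beta_t(u),\qquad h(u,y):=\max_i\{y_i+\psi_i(u)\},$$

$$S_t(u,y):=\max_i\big\{y_i-w_{t,i}(u)-\lambda_{t,i}\,b_t(u)+b_t^0(u)\big\},\tag{8}$$

$$F_t(u,y):=\sup_{r\ge r_t}\Big\{2(u-a_t)^2-\tfrac32\big(|u-a_t|-r\big)_+^2+\tfrac12\sqrt{r_t/r}\;S_t(u,y)-500\,\alpha r_tr\Big\}.\tag{9}$$

The hard function is

$$f_\omega:=\max\Big\{h,\ \sup_{t\ge0}F_t\Big\}.$$

For the estimates, let $\bar u:=\lim a_t$, so that $|\bar u-a_t|\le2\alpha r_t$. At a point $(u,y)$ we abbreviate

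$$d:=|u-\bar u|,\qquad d_t:=\max\{d,r_t\},\qquad S:=\sigma(y-w(u))\ge0 .$$

**Lemma 13** *The functions $\psi_i$ and $w$ are well defined and have Lipschitz derivatives. The functions $\psi_i$, $h$ and $F_t$ are convex. So is the function obtained from (9) by replacing $S_t$ with any one of the terms in (8). Furthermore,*

$$b_t^0\ge\tfrac\eta{12}\,r_t^{1/2}d_t^{3/2},\qquad|S_t-S|\le4\alpha\,r_t^{1/2}d_t^{3/2},\tag{10}$$

$$\tfrac45d^2+S\le h\le\tfrac65d^2+S.\tag{11}$$

*Proof.* Consider separately the cases $|\varsigma|\le\frac12$, $\frac12\le|\varsigma|\le1$ and $|\varsigma|\ge1$. In each, $b_t$ and $b_t^0$ lie between $\frac14$ and $3$ times $\eta r_t^2\max\{1,|\varsigma|\}^{3/2}$. Also $r_t\max\{1,|\varsigma|\}$ lies between $d_t/2$ and $2d_t$. This gives the first inequality in (10) and the convergence of $w_t$. Since $\sqrt\rho=\alpha$, it also gives

$$\|w-w_{t+1}\|_\infty\le\Lambda\sum_{k>t}b_k\le C\Lambda\eta\,r_{t+1}^{1/2}d_t^{3/2}\le\alpha\,r_t^{1/2}d_t^{3/2}.$$

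Now $S_t=\sigma(y-w_{t+1})+b_t^0-b_t$ and $|b_t^0-b_t|\le3\alpha r_t^2$. The second inequality in (10) follows.

We have $|\beta_t''|\le C\eta$, and $\beta_t''$ is supported where $\frac12\le|\varsigma|\le1$. These supports are disjoint for different $t$. The function $W_t$ is supported where $|u-a_t|\ge r_t/4$. There $r_t\le8d$ and $d/2\le|u-a_t|\le2d$, so

$$|W_t''|\le C\eta\sqrt{r_t/d},\qquad W_t\le C\eta\,d^2\sqrt{r_t/d}.$$

Summing the geometric series,

$$\sum_t\big(|\beta_t''|+|W_t''|\big)\le C\eta,\qquad\sum_tW_t\le C\eta\,d^2.\tag{12}$$

Hence $w$ and the $\psi_i$ have Lipschitz derivatives, and $\psi_i''\ge2-C\eta_0>0$ almost everywhere.

Each term in (8) is $y_i$ plus a function of $u$ whose second derivative is bounded by $C\eta_0\le1$ in absolute value. Its coefficient in (9) lies in $(0,\frac12]$. The first two terms in (9) form a $C^1$ function with second derivative at least $1$. This proves the remaining convexity claims.

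Let $\psi$ be the mean of the $\psi_i$. On $I_{t+1}$ we have

$$(u-a_t)^2-\beta_t(u)=(u-a_{t+1})^2-\eta r_t^2 .$$

By induction, for $u\in I_t$,

$$u^2+\frac\eta{1-\rho^2}-\sum_{k<t}\beta_k(u)=(u-a_t)^2+\frac{\eta r_t^2}{1-\rho^2}.$$

Therefore $\psi(\bar u)=\psi'(\bar u)=0$, and (12) yields $|\psi-d^2|\le C\eta d^2$. Finally,

$$y_i+\psi_i=\psi+(y_i-w_i)+\sum_t(\lambda_{t,i}-1)W_t,$$

where $w_i$ here denotes the $i$th coordinate of $w$. So $|h-d^2-S|\le C\eta_0d^2$, which gives (11). □

**Lemma 14** *Let $c_t:=\min\{\frac12,\,3\sqrt{r_t/d_t}\}$. Then*

$$2d^2+\tfrac13\sqrt{r_t/d_t}\;S-1100\,\alpha r_td_t\ \le\ F_t\ \le\ \max\big\{h,\ 2d^2+c_tS-4\alpha r_td_t\big\}.\tag{13}$$

*Consequently $f_\omega$ is finite, and*

$$\max\{2d^2,S\}\le f_\omega\le2d^2+S.\tag{14}$$

*Proof.* We have $|2(u-a_t)^2-2d^2|\le12\alpha r_td_t$. Together with (10), this shows that the expression in braces in (9) equals

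$$2d^2-\tfrac32\big(|u-a_t|-r\big)_+^2+\tfrac12\sqrt{r_t/r}\;S-500\,\alpha r_tr+E,\tag{15}$$

where $|E|\le\alpha r_td_t\big(12+2\sqrt{d_t/r}\big)$.

For $r=2d_t$ the second term of (15) vanishes, and we obtain the lower bound in (13).

If $r\ge d/20$, then $d_t\le20r$ and $|E|\le420\,\alpha r_tr$. In this case (15) is at most $2d^2+c_tS-4\alpha r_td_t$.

If $r_t\le r<d/20$, then $d_t=d$ and $|E|\le2\alpha d^2$. Also $|u-a_t|-r\ge0.9\,d$. In this case (15) is at most $(0.785+2\alpha)d^2+S/2$, which is at most $h$ by (11).

This proves (13). Letting $t\to\infty$ in its lower bound gives $f_\omega\ge2d^2$. The rest of (14) follows from (11) and (13). □

**Lemma 15** *Assertion (i) of Proposition 10 holds.*

*Proof.* By (14), the unique minimizer is $\bar x=(\bar u,w(\bar u))$, with value $0$. All its coordinates are at most $1$ in absolute value. Again by (14), the directional derivative at $\bar x$ is

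$$(\Delta u,\Delta y)\mapsto\sigma\big(\Delta y-w'(\bar u)\Delta u\big).$$

It vanishes on the line spanned by $(1,w'(\bar u))$ and is positive elsewhere. Since it is the support function of $\partial f_\omega(\bar x)$, this line is $\mathcal U$, and $0\in\operatorname{ri}\partial f_\omega(\bar x)$.

Let $\mathbf e$ be the unit vector of $\mathcal U$ with positive $u$-coordinate $\gamma$. The curve $u\mapsto(u,w(u))$ is tangent to $\mathcal U$ and has a Lipschitz derivative. For small $a$, it therefore meets $\bar x+a\mathbf e+\mathcal V$ at a point with $u-\bar u=\gamma a+O(a^2)$. By (14),

$$L(a\mathbf e)\le2\gamma^2a^2+O(|a|^3).$$

As in Lemma 2(i), a minimizing $v\in\mathcal V$ is then $O(a^2)$. So the point $\bar x+a\mathbf e+v$ also has $u-\bar u=\gamma a+O(a^2)$. The bound $f_\omega\ge2d^2$ now gives

$$L(a\mathbf e)=2\gamma^2a^2+O(|a|^3),$$

and $\bar x$ is strong.

Finally, let $x=(u,w(u))$ with $u\ne\bar u$. Near $x$ we have $h<2d^2$, and

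$$3\sqrt{r_t/d_t}\;S-4\alpha r_td_t\le S^2/(\alpha d^2)\qquad\text{for all }t.$$

So $2d^2\le f_\omega\le2d^2+S^2/(\alpha d^2)$ near $x$. Hence $f_\omega$ is differentiable at $x$, with gradient $(4(u-\bar u),0)$.

The point $x$ is the proximal point, with parameter $1$, of $x+\nabla f_\omega(x)$, which tends to $\bar x$ as $u\to\bar u$. If a primal-dual track existed, it would contain the proximal points of all points near $\bar x$ [MS05, Theorem 4]. The subdifferential has dimension $m\ge1$ along a track [MS05, Definition 1(ii)], which contradicts differentiability at $x$. □

The next lemma shows that the later functions $F_k$ are visible only very near the floor.

**Lemma 16** *At any point where*

$$S>\tfrac\eta{20}\,r_t^{1/2}d_t^{3/2},\tag{16}$$

*we have $f_\omega=\max\{h,F_0,\dots,F_t\}$.*

*Proof.* Let $k>t$. By (13), it is enough to show that $2d^2+c_kS\le\max\{h,F_t\}$.

If $S\ge3d^2$, then $2d^2+S/2\le h$ by (11), and we are done.

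Otherwise (16) gives $3d^2>\eta r_t^2/20$. Hence $d\ge\eta r_t$, and so $d_k\ge d\ge\eta d_t$. Since $r_k\le\alpha^2r_t$,

$$c_k\le3\alpha\eta^{-1/2}\sqrt{r_t/d_t}\le\tfrac16\sqrt{r_t/d_t}.$$

On the other hand, (16) implies

$$\tfrac16\sqrt{r_t/d_t}\;S\ge\tfrac\eta{120}\,r_td_t\ge1100\,\alpha r_td_t .$$

The lower bound in (13) then gives $F_t\ge2d^2+\frac16\sqrt{r_t/d_t}\,S\ge2d^2+c_kS$. □

**Lemma 17** *Assertions (ii) and (iii) of Proposition 10 hold.*

*Proof.* Let $i=i_t(x)$ be the least index maximizing $y_i-w_{t,i}(u)$. Let $\tilde F_t$ be given by (9) with $S_t$ replaced by the function

$$(u',y')\mapsto y'_i-w_{t,i}(u')+b_t^0(u').$$

Let $\psi_l^t$ be $\psi_l$ with its series truncated to the indices less than $t$. Let $l$ be the least index maximizing $y_l+\psi_l^t(u)$, and put $\tilde h(u',y'):=y'_l+\psi_l^t(u')$.

The convex functions $\tilde h,F_0,\dots,F_{t-1},\tilde F_t$ are determined by $x$ and $\omega_{<t}$. Take the first of them with the largest value at $x$. We define $A_t(x)$ to be its value and its shortest subgradient at $x$.

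Now assume (6). Since $\lambda_{t,i}=0$ while $\lambda_t$ and $b_t$ are nonnegative, the index $i$ attains the maximum in (8) at $x$. Thus $\tilde F_t\le F_t$ everywhere, with equality at $x$. Moreover,

$$S_t(x)=\sigma(y-w_t(u))+b_t^0(u)\ge b_t^0(u).$$

By (10), and because $\eta/12-4\alpha>\eta/20$, condition (16) holds at $x$. In particular $f_\omega(x)\ge S\ge\eta\rho^{2t}/20$.

We claim that $\psi_l(u)=\psi_l^t(u)$. If $u\notin I_t$, this holds because $\beta_k(u)=0$ for all $k\ge t$. If $u\in I_t$, then $W_k(u)=0$ for all $k<t$. The quantities maximized in the definitions of $i$ and $l$ then differ by a term independent of the index. So $l=i$, and the claim follows from (6).

Each $\psi_{l'}$ is at most its truncation $\psi_{l'}^t$. The claim therefore gives $h(x)=y_l+\psi_l(u)=\tilde h(x)$. Also, the differentiable functions $\psi_l\le\psi_l^t$ touch at $u$, so their derivatives agree there. Hence $\nabla\tilde h(x)\in\partial h(x)$.

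By Lemma 16, the value in $A_t(x)$ is $f_\omega(x)$. The vector in $A_t(x)$ is a subgradient of a convex minorant of $f_\omega$ that is tight at $x$, and so belongs to $\partial f_\omega(x)$. This proves (ii).

Under the hypothesis of (iii), condition (6) holds, so (16) holds at $x$. By continuity, both (16) and $u\notin I_{t+1}$ persist on a neighborhood of $x$. There $f_\omega=\max\{h,F_0,\dots,F_t\}$, and all $\beta_k$ with $k>t$ vanish. This expression is determined by $\omega_{<t+1}$. □
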